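# A Short Proof That a Probably Better System Configuration Is Found

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Osogami and Itoko gave a two-stage algorithm that searches for a system configuration better than a given standard. They proved that its decision is correct with a prescribed probability when all samples are independent and normal, with unknown means and variances. Their proof rests on Slepian's comparison inequality. We prove the same theorem, with the same sample sizes and for every sampling order, without invoking any comparison or correlation inequality. The dependence caused by the shared standard is handled by one observation: a product of numbers in $[0,1]$ is at most any one of its factors. A single lemma then gives all three guarantees of the theorem, as well as those of the randomized version of the algorithm.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]

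**General Terms:** Theory.

**Keywords:** Ranking and selection, Comparison with a standard, Two-stage sampling.

## 1. INTRODUCTION

### Motivation

When a computer system is tuned by local search, each step needs a configuration that improves on the current one, the *standard*. Performance is observed through noisy simulations, so the search needs some assurance that an apparent improvement is real. The algorithm **Basic** of Osogami and Itoko [8] provides this assurance while stopping at the first *candidate* that looks sufficiently good. Its correctness is the main theorem (Theorem 1) of [8].

The difficulty in proving the theorem is that all candidates are compared with the same estimate of the standard, so the comparisons are dependent. The sample sizes, however, are computed from a product of pairwise probabilities. Our goal is to justify this product directly, and so obtain a complete proof from first principles.

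### Related work

We know of no proof of the theorem other than that in [8]. It follows Nelson and Goldsman [7] and builds on the two-stage methods of Stein [12] and Rinott [9]. Once the sample variances are fixed, its central step is an inequality of the form

$$\Pr(V_i<V_0,\ \forall i=1,\dots,t)\ \ge\ \prod_{i=1}^{t}\Pr(V_i<V_0) \tag{$*$}$$

for independent random variables $V_0,\dots,V_t$.

Inequality $(*)$ is classical and has two usual derivations. The first, for normal variables, applies Slepian's inequality [11] to the positively correlated differences $V_i-V_0$. It is used in [8] and in later work on two-stage procedures, such as [10].

The second fixes $V_0$, which leaves the expectation of a product of monotone functions of one variable. This expectation is bounded by Kimball's inequality [5], which follows from Chebyshev's covariance inequality and an induction. Bounds of this kind go back to Dunnett and Sobel [1]; see also Tamhane [13] and Kim and Nelson [4].

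One can avoid $(*)$ by Bonferroni's inequality, but the resulting bound is weaker and calls for larger sample sizes [3].

### Summary of contributions

Our primary contribution is a self-contained proof of Theorem 1 of [8], under its assumption of independent normal samples. (See Section 2 and the appendix.) It is simpler in two respects.

- **We fix the candidates instead of the standard.** Let $G(v)=\Pr(V_0>v)$. The two sides of $(*)$ are $\mathbb E[G(\max_{i\ge1} V_i)]$ and $\mathbb E[\prod_{i\ge1} G(V_i)]$. The first integrand is one of the factors of the second, and all factors lie in $[0,1]$. This replaces Slepian's inequality in the first derivation above, and both the covariance inequality and the induction in the second.
- **One lemma covers both kinds of error.** Accepting a worse candidate and overlooking the best candidate are both cases of one estimation error exceeding another by too much. The two lemmas of [8] therefore become one, and the auxiliary algorithm in its proof is not needed.

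We claim no novelty for $(*)$ or for the comparison of a minimum with a product. The latter is the familiar reason why a random variable is positively quadrant dependent with itself, in the sense of Lehmann [6]. We also retain Stein's conditioning on the sample variances, Rinott's bound on a pairwise comparison, and the union bound that [8] uses to combine the two kinds of error.

As a secondary contribution, the same lemma gives the correctness of the randomized algorithm (Theorem 3 of [8]) in a few lines. (See Section 3.)

## 2. BASIC ALGORITHM AND ITS CORRECTNESS

Let $\pi_0$ be the standard and $\pi_1,\dots,\pi_k$ the candidates, where $k\ge1$. The $\ell$-th sample $X_{i,\ell}$ of $\pi_i$ is normal with unknown mean $\mu_i$ and unknown variance $\sigma_i^2>0$. All samples are independent, and a larger mean is preferred. Write

$$\mathcal B=\{\pi_i: i\ge1,\ \mu_i>\mu_0\},\qquad \mathcal W=\{\pi_i: i\ge1,\ \mu_i\le\mu_0\}$$

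for the better and the worse candidates, and fix a candidate $\pi_b$ with the largest mean. The error bound $\alpha\in(0,1)$, the indifference parameter $\delta>0$, and the first-stage sample size $n_0\ge2$ are given.

**THEOREM 1 (Osogami and Itoko).** *In this model, run **Basic** with constants satisfying (5) and (6) below, examining the candidates in any order, which may depend on the samples. Its output $\pi$ satisfies*

$$\Pr(\pi=\pi_0)\ge1-\alpha\qquad\text{if } \mu_0\ge\mu_b, \tag{1}$$

$$\Pr(\pi\in\mathcal B)\ge1-\alpha\qquad\text{if } \mu_b\ge\mu_0+\delta, \tag{2}$$

$$\Pr(\pi\in\mathcal B\cup\{\pi_0\})\ge1-\alpha\qquad\text{if } \mu_0<\mu_b<\mu_0+\delta. \tag{3}$$

Section 2.1 recalls the algorithm and its constants, and Section 2.2 gives the proof.

### 2.1 Basic algorithm

**Basic** uses a confidence parameter $g$ and a criterion ratio $\gamma\in(0,1)$, as shown in Figure 1.

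> **Stage 1.** For $i=0,\dots,k$, compute the unbiased sample variance $S_i^2$ of the first $n_0$ samples of $\pi_i$.
>
> **Stage 2.** Put $N_i=\max\{n_0,\lceil (gS_i/\delta)^2\rceil\}$, and let $\overline X_i$ denote the mean of the first $N_i$ samples of $\pi_i$. Obtain $\overline X_0$, and then obtain $\overline X_i$ for one candidate at a time. Return the first candidate with $\overline X_i\ge\overline X_0+\gamma\delta$. If there is none, return $\pi_0$.

**Figure 1: The algorithm Basic of [8].**

We regard the whole array $(X_{i,\ell})$ as drawn in advance, so $\overline X_i$ is defined even if $\pi_i$ is never examined. We say that a candidate $\pi_i$ *passes* if $\overline X_i\ge\overline X_0+\gamma\delta$. Whatever the order, **Basic** returns a passing candidate if one exists, and $\pi_0$ otherwise.

#### 2.1.1 Choice of the constants

Let $\nu=n_0-1$, let $\Phi$ be the standard normal distribution function, and let $Q_0,Q_1,\dots$ be independent $\chi^2$ variables with $\nu$ degrees of freedom. Rinott's distribution function is

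$$f_t(h)=\mathbb E\left[\prod_{i=1}^t\Phi\!\left(\frac{h}{\sqrt{\nu/Q_i+\nu/Q_0}}\right)\right],\qquad f_0(h)=1. \tag{4}$$

This is the function $f_{t,\nu}$ of [8, Eq. (6)], written after conditioning on the $Q_i$. It is nonincreasing in $t$ and nondecreasing in $h$. We require only that

$$f_k(\gamma g)\ge1-\alpha, \tag{5}$$

$$f_{k-1}(\gamma g)+f_1((1-\gamma)g)-1\ge1-\alpha. \tag{6}$$

These are inequalities (10) and (11) of [8]. The pair $(g^*,\gamma^*)$ used there minimizes $g$ subject to them, so it is covered. (Equation (9) of [8] misprints $1-\gamma$ as $\gamma$ in the argument of $f_1$. Inequality (11) and the proof in [8] have the intended form.)

### 2.2 Proof of Theorem 1

Let $Y_i=\overline X_i-\mu_i$ be the estimation error of $\pi_i$. We use one lemma, which is proved in the appendix.

**LEMMA 1.** *For any $j\in\{0,\dots,k\}$, any fixed set $D\subseteq\{0,\dots,k\}\setminus\{j\}$, and any $\theta>0$,*

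$$\Pr(Y_i<Y_j+\theta\delta,\ \forall i\in D)\ \ge\ f_{|D|}(\theta g).$$

Consider the events

$$E=\{Y_i<Y_0+\gamma\delta,\ \forall \pi_i\in\mathcal W\},\qquad F=\{Y_0<Y_b+(1-\gamma)\delta\}.$$

Lemma 1, applied with $j=0$ and with $j=b$, gives

$$\Pr(E)\ge f_{|\mathcal W|}(\gamma g),\qquad \Pr(F)\ge f_1((1-\gamma)g).$$

On $E$, each $\pi_i\in\mathcal W$ has $\overline X_i-\overline X_0\le Y_i-Y_0<\gamma\delta$. Thus no worse candidate passes, and $\pi\in\mathcal B\cup\{\pi_0\}$. Since $|\mathcal W|\le k$, (5) gives $\Pr(E)\ge1-\alpha$. This proves (3), and also (1), where $\mathcal B$ is empty.

Now let $\mu_b\ge\mu_0+\delta$. On $F$ we have $\overline X_b-\overline X_0\ge\delta+Y_b-Y_0>\gamma\delta$, so $\pi_b$ passes and $\pi\ne\pi_0$. Hence $\pi\in\mathcal B$ on $E\cap F$. Since $|\mathcal W|\le k-1$,

$$\Pr(\pi\in\mathcal B)\ge\Pr(E)+\Pr(F)-1\ge f_{k-1}(\gamma g)+f_1((1-\gamma)g)-1,$$

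and (2) follows from (6). $\square$

## 3. RANDOMIZED ALGORITHM

The algorithm **Rand** of [8] is the algorithm of Figure 1 with the candidates examined in a uniformly random order, independent of the samples. Randomization allows a weaker condition on the constants.

**THEOREM 2 (Theorem 3 of [8]).** *In the model of Section 2, the output of **Rand** satisfies (1)–(3) whenever the constants satisfy (5) and condition (7) below.*

### 3.1 Choice of the constants

In place of (6), we require

$$\frac1k\sum_{t=0}^{k-1}f_t(\gamma g)+f_1((1-\gamma)g)-1\ge1-\alpha. \tag{7}$$

Conditions (5) and (7) are inequalities (20) and (21) of [8], and the constants chosen there satisfy them by construction.

### 3.2 Proof of Theorem 2

The proof of (1) and (3) in Section 2.2 did not use (6), so it applies unchanged.

For (2), fix the order, and let $t$ be the number of candidates that precede $\pi_b$. Define $E'$ as $E$, but using only those worse candidates that precede $\pi_b$. On $F$, the algorithm stops at or before $\pi_b$, so on $E'\cap F$ it returns a better candidate. Since the order is independent of the samples, Lemma 1 gives

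$$\Pr(\pi\in\mathcal B\mid\text{order})\ge f_t(\gamma g)+f_1((1-\gamma)g)-1.$$

The number $t$ is uniform on $\{0,\dots,k-1\}$. Averaging over the order and applying (7) proves (2). $\square$

## 4. CONCLUSION

For independent normal samples, the guarantees of **Basic** and **Rand** follow, with their original constants, from one lemma on estimation errors. Normality serves only to find the distribution of the sample variances and of the errors given those variances. The dependence among the comparisons is handled by independence of the estimates and the fact that probabilities are at most one.

## APPENDIX: PROOF OF LEMMA 1

We need one textbook fact about normal samples.

**PROPOSITION 1 (see [2]).** *For $n\ge2$ independent $N(\mu,\sigma^2)$ samples, the sample mean and the unbiased sample variance $S^2$ are independent, and $(n-1)S^2/\sigma^2$ is $\chi^2$ with $n-1$ degrees of freedom.*

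Indeed, standardize the samples and apply an orthogonal matrix with first row $(1,\dots,1)/\sqrt n$. The new coordinates are again independent standard normals. The first determines the sample mean, and the squares of the others sum to $(n-1)S^2/\sigma^2$.

### Proof of Lemma 1

The case $D=\emptyset$ is trivial, so let $D$ be nonempty. Write $\Pr_S$ and $\mathbb E_S$ for probability and expectation given $S=(S_0^2,\dots,S_k^2)$.

By Proposition 1, the variables $Q_i=\nu S_i^2/\sigma_i^2$ are independent $\chi^2$ variables with $\nu$ degrees of freedom. Also, the first-stage means and all later samples are jointly independent of $S$. Given $S$, each $N_i$ is a constant, and $\overline X_i$ is a fixed weighted average of the first-stage mean of $\pi_i$ and $N_i-n_0$ later samples. Hence, given $S$, the errors $Y_i$ are independent and $Y_i\sim N(0,\sigma_i^2/N_i)$.

Let $G(y)=\Pr_S(y<Y_j+\theta\delta)$. Then

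$$
\begin{aligned}
\Pr\nolimits_S(Y_i<Y_j+\theta\delta,\ \forall i\in D)
&=\mathbb E_S\Big[G\big(\max_{i\in D}Y_i\big)\Big]\\
&\ge\mathbb E_S\Big[\prod_{i\in D}G(Y_i)\Big]
=\prod_{i\in D}\Pr\nolimits_S(Y_i<Y_j+\theta\delta).
\end{aligned}\tag{8}
$$

Both equalities hold by independence. The inequality holds because $G(\max_{i\in D}Y_i)$ is one of the factors $G(Y_i)$, all of which lie in $[0,1]$.

For every $i=0,\dots,k$, the bound $N_i\ge(gS_i/\delta)^2$ gives $g^2\sigma_i^2/N_i\le\delta^2\nu/Q_i$. Therefore, for $i\in D$,

$$\Pr\nolimits_S(Y_i<Y_j+\theta\delta)=\Phi\!\left(\frac{\theta\delta}{\sqrt{\sigma_i^2/N_i+\sigma_j^2/N_j}}\right)\ge\Phi\!\left(\frac{\theta g}{\sqrt{\nu/Q_i+\nu/Q_j}}\right).$$

Substitute this in (8) and take the expectation over $S$. By (4), the resulting lower bound is $f_{|D|}(\theta g)$. $\square$
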